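\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname*{\mathbb{E}}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
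\newcommand{\one}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ucal}{\mathcal{U}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Enc}{Enc}

\title{Depth Separation on the Unit Ball\\ with Arbitrary Weights and Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an exponential separation between depth 2 and depth 3 neural networks in which the radius of the domain, the Lipschitz constant of the target and the accuracy are absolute constants, and the weights of the depth 2 network are unrestricted. A depth 3 ReLU network of linear width computes our $[0,1]$-valued target on the support of the distribution. Every depth 2 network of width at most $2^{d/150}$ has squared error at least $1/4-2^{-d/150}$, even if each neuron uses its own arbitrary locally integrable activation. This removes the weight bound from a theorem of Safran, Reichman and Valiant, and raises their error bound from $1/400$ to essentially the error of a constant predictor. Previous separations with unrestricted weights needed radius $\Omega(\sqrt d)$. We also exhibit a depth 3 ReLU network of linear width, with bounded spectral norms, which is itself $1$-Lipschitz on all of $\R^d$ and requires width $2^{\sqrt d}$ at depth 2 for constant accuracy on the unit ball. For such networks the exponent is optimal up to a logarithmic factor. Our proofs smooth the network with a polynomial kernel, which turns it into a matrix of low rank.
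\end{abstract}

\section{Introduction}

A second hidden layer can reduce the width needed to approximate a function on $\R^d$ from exponential to polynomial in $d$. This was first proved by Eldan and Shamir~\cite{ES}, and it is now known in many settings \cite{Dan,SES,VJOB,SRV,BGO,Saf,ZR}. In most of these results, the Lipschitz constant of the target, the radius of the domain or the inverse accuracy grows with $d$. Rescaling converts each of these parameters into the others, so Safran, Eldan and Shamir~\cite{SES} asked for a separation in which all three are constant.

Safran, Reichman and Valiant~\cite{SRV} found one. For an $\Ocal(1)$-Lipschitz target and a distribution on the unit ball, they showed that a depth 2 network with weights bounded by $C$ needs width $\exp(\Omega(d))/\poly(C)$ to reach squared error $1/400$. This bound is empty for large $C$, and they listed compact support with unbounded weights as an open problem. Safran~\cite{Saf} obtained such a separation for ReLU networks at exponential radius, and named constant radius as the ideal goal. Zhu and Ren~\cite{ZR} then reached radius $\Theta(\sqrt d)$ for ReLU networks, and radius $\Theta(d)$ for general activations. This leaves the following question.

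\begin{quote}
\emph{Is depth 3 exponentially more efficient than depth 2 when the radius, the Lipschitz constant and the accuracy are all constant, and the depth 2 network may use any weights?}
\end{quote}

We show that it is. Table~\ref{tbl} compares our results with earlier ones.

\begin{theorem}[Informal version of Thm.~\ref{thm:main}]
There are distributions on the unit ball of $\R^d$ and $\Ocal(1)$-Lipschitz targets with values in $[0,1]$ such that:
\begin{itemize}
\item A depth 3 ReLU network of width at most $d$ equals the target on the support of the distribution.
\item No depth 2 network of width at most $2^{d/150}$, with any weights and any locally integrable activations, improves on the squared error of the constant $1/2$ by more than $2^{-d/150}$.
\end{itemize}
\end{theorem}

\begin{table}[t]
\caption{Separations under compactly supported distributions, for $\Ocal(1)$-Lipschitz targets with values in $[0,1]$ on the domain. The last column records whether the depth 3 network is itself shown to be $\Ocal(1)$-Lipschitz on $\R^d$. In the fourth row, $\gamma>0$ is any small constant.}
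\label{tbl}
\centering\small
\begin{tabular}{llllll}
\toprule
Reference & Radius & Depth 2 model & Width & Squared error & Global\\
\midrule
Safran et al.~\cite{SRV} & $1$ & weights at most $C$ & $2^{\Omega(d)}/\poly(C)$ & $1/400$ & no\\
Safran~\cite{Saf} & $2^{\Theta(d^3)}$ & ReLU, any weights & $2^{\Omega(d)}$ & $1/24$ & yes\\
Zhu and Ren~\cite{ZR} & $\Theta(\sqrt d)$ & ReLU, any weights & $2^{\Omega(d)}$ & $1/4-2^{-\Omega(d)}$ & yes\\
Zhu and Ren~\cite{ZR} & $\Theta(d)$ & any ridge functions & $2^{\Omega(d)}$ & $1/4-\gamma$ & yes\\
\textbf{Thm.~\ref{thm:main}} & $1$ & any ridge functions & $2^{\Omega(d)}$ & $1/4-2^{-\Omega(d)}$ & no\\
\textbf{Thm.~\ref{thm:global}} & $1$ & any ridge functions & $2^{\sqrt d}$ & $\Omega(1)$ & yes\\
\bottomrule
\end{tabular}
\end{table}

As in \cite{SRV}, the deep network in this theorem has to match the target only on the support, and it may be steep elsewhere. One can demand more, namely that the network itself be $1$-Lipschitz everywhere. We prove a superpolynomial separation on the unit ball under this demand too. The target is
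\[
\bx\mapsto\frac{1}{\sqrt d}\big\|H_d|\bx|\big\|_1,
\]
where $H_d$ is the orthogonal Hadamard matrix and the absolute value acts on each coordinate.

The obstacle posed by unbounded weights is cancellation. A network can be small while its neurons are huge, so it does not help to know that each neuron correlates weakly with the target. We work instead with the rank of a matrix, which does not grow when a neuron is multiplied by a scalar.

After listing our contributions and discussing related work, we give the construction and the main result in Sec.~\ref{sec:setting}. Sec.~\ref{sec:lb} presents the lower bound and outlines its proof, and Sec.~\ref{sec:ub} presents the upper bound. Sec.~\ref{sec:global} treats globally Lipschitz networks. Full proofs are in Appendix~\ref{app}.

\subsection*{Our contributions}

\begin{itemize}
\item We prove a $2^{\Omega(d)}$ lower bound against sums of ridge functions, at constant radius and Lipschitz constant (Thm.~\ref{thm:lb}). The limiting error $1/4$ and the order of the exponent are both optimal (see Proposition~\ref{prop:opt}).
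\item The proof rests on two general facts about sums of ridge functions. They have low rank after polynomial smoothing (Lemma~\ref{lem:rank}), and their norm inside a region is controlled by their norm on a surrounding frame (Lemma~\ref{lem:frame}). Neither bound depends on the weights or on the angles between the neurons.
\item A depth 3 network computes the same target efficiently (Thm.~\ref{thm:ub}), which gives the separation (Thm.~\ref{thm:main}).
\item For depth 3 ReLU networks of width $\Ocal(d)$ with bounded spectral norms, we show that the worst-case depth 2 width needed for small constant error on the unit ball lies between $2^{\Omega(\sqrt d)}$ and $2^{\Ocal(\sqrt d\log d)}$ (Thm.~\ref{thm:global} and Proposition~\ref{prop:sim}).
\end{itemize}

\subsection*{Related work}

\paragraph{Separations with bounded weights.}
Daniely~\cite{Dan} separated depths 2 and 3 on a product of spheres, and Bortolotto, Ganacim and Oliveira~\cite{BGO} did so under the Gaussian measure. Both use rapidly oscillating targets and restrict the size of the neurons. The starting point of our work is \cite{SRV}. From it we take the idea of placing small cubes around well separated points and labeling them by the inner product mod 2, as well as the depth 3 network that reads the labels. Martens et al.~\cite{MCPZ} had used this Boolean function earlier in a related context. The lower bound in \cite{SRV} is a reduction to threshold circuits of bounded weight. We use a different argument, and a modified distribution.

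\paragraph{Separations with unrestricted weights.}
The Fourier arguments of \cite{ES,VJOB} allow any weights but use distributions of unbounded support. Safran~\cite{Saf} proved a hierarchy for all adjacent depths at exponential radius. The strongest earlier results that we know of for depth 2 are those of Zhu and Ren~\cite{ZR}, who also report an earlier note achieving radius $\Ocal(d^3)$. Their bound for general ridge functions is a rank argument as well. They obtain the matrix by integrating against derivatives of a product test function on a cube of radius $\Theta(d)$. They also prove, extending Hsu et al.~\cite{HSSV}, that no exponential separation exists under a product distribution of radius $o(\sqrt d)$, and that constant width suffices at constant radius. Our distributions therefore must have dependent coordinates.

\paragraph{Origins of the techniques.}
Our smoothing kernel is the multivariate form of Landau's~\cite{Lan}. The fact that ridge functions keep their structure under polynomial projections on the ball is central to the work of Petrushev~\cite{Pet} and Maiorov~\cite{Mai}, the latter combining it with counting to obtain lower bounds for Sobolev classes. Annihilating ridge functions by difference operators is also classical \cite{BP,Pin}, and Lemma~\ref{lem:frame} iterates this identity. In Sec.~\ref{sec:global} we use the generalized discrepancy method of communication complexity, as presented in \cite{She}. The two distributions there are modeled on the moment matching priors used for estimating $\ell_1$ norms \cite{LNS,CL}, and on the random rounding of a Hadamard transform in the work of Raz and Tal~\cite{RT}.

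\section{Setting and Main Result}\label{sec:setting}

\subsection{Preliminaries and notation}

\paragraph{Notation and terminology.}
Vectors are written in bold, $[n]=\{1,\ldots,n\}$ and $\relu{t}=\max\{0,t\}$. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\norm{\cdot}_F$ is the Frobenius norm. The closed unit ball of $\R^d$ is $B$. For $A\subseteq\R^d$, we write $|A|$ for its volume, $1_A$ for its indicator and $\Ucal(A)$ for the uniform distribution on it. The norm of $L_2(A)$ is taken with respect to unnormalized Lebesgue measure.

\paragraph{Neural networks and ridge functions.}
A $\sigma$-network of depth $\ell$ is a composition of $\ell$ affine maps, with $\sigma:\R\to\R$ applied to each coordinate between consecutive maps. Its width is the largest dimension of a hidden layer. Bounds on the magnitude of the weights include the biases. We let $\Rcal_m$ be the class of sums of $m$ \emph{ridge functions},
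\[
F(\bx)=\sum_{j=1}^m g_j(\inner{\bw_j,\bx}),
\]
where the $\bw_j$ are unit vectors and the $g_j:\R\to\R$ are Borel measurable and locally integrable.

\subsection{Formal construction}

It is convenient to work in the ball of radius 3 and to rescale at the end. Let $d\ge81$, and put
\[
n\coloneqq\lfloor(d-2)/8\rfloor\ge d/9,\qquad \lambda\coloneqq\frac1{2\sqrt d}.
\]
Fix a code $\Enc:\{0,1\}^n\to\{0,1\}^{4n}$ of the form $\Enc(\ba)=(\ba,G\ba\bmod2)$ with minimum Hamming distance at least $n/2$. Such a code exists by the Gilbert--Varshamov argument. Indeed, the binary entropy of $1/6$ is less than $2/3$, so fewer than $2^{2n}$ words of length $3n$ have weight at most $n/2$. For a uniformly random $G$ and a fixed $\ba\ne\mathbf0$, the word $G\ba\bmod 2$ is one of them with probability less than $2^{-n}$, and a union bound applies.

For $\ba,\bb\in\{0,1\}^n$, define
\[
\bp_{\ba,\bb}\coloneqq\lambda\big(0,0,\Enc(\ba),\Enc(\bb),0,\ldots,0\big)\in\R^d,\qquad
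Q\coloneqq\Big[-\frac\lambda8,\frac\lambda8\Big]^d,\qquad
\Acal\coloneqq\bigcup_{\ba,\bb}(\bp_{\ba,\bb}+Q).
\]
We surround these cubes, in the first two coordinates, by the \emph{frame}
\[
\Gamma\coloneqq\big\{(\bs,\bv)\in\R^2\times\R^{d-2}:1\le\norm{\bs}_\infty\le2,\ \norm{\bv}\le1\big\}.
\]
Our distribution and target are
\begin{equation}\label{eq:def}
\Dcal_d\coloneqq(1-2^{-d})\,\Ucal(\Acal)+2^{-d}\,\Ucal(\Gamma),\qquad
f_d(\bx)\coloneqq
\begin{cases}
\inner{\ba,\bb}\bmod2,&\bx\in\bp_{\ba,\bb}+Q,\\
0,&\bx\in\Gamma.
\end{cases}
\end{equation}
Points of $\Acal$ have norm at most $\frac98\lambda\sqrt d=\frac9{16}$, and points of $\Gamma$ have norm between 1 and 3. Two distinct cubes are at distance at least $\frac34\lambda\sqrt{n/2}\ge\frac1{12}$. Hence $f_d$ is $12$-Lipschitz on $\Acal\cup\Gamma$. We extend it to a $12$-Lipschitz function $\R^d\to[0,1]$ by the formula $\bx\mapsto\min\{1,\inf_{\by\in\Acal\cup\Gamma}(f_d(\by)+12\norm{\bx-\by})\}$.

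\subsection{Assumptions}

\begin{assumption}[Lower bound]\label{asm:lb}
The activation $\sigma$ is Borel measurable and locally integrable.
\end{assumption}

Under this assumption, every depth 2 $\sigma$-network of width $m\ge1$ belongs to $\Rcal_m$. No bound on the growth or the variation of $\sigma$ is needed. For the upper bound, $\sigma$ must be able to imitate the ReLU.

\begin{assumption}[Upper bound]\label{asm:ub}
There is a constant $c_\sigma$ such that, for all $R\ge1$ and $\delta\in(0,1)$, some univariate depth 2 $\sigma$-network with width and weights at most $c_\sigma R/\delta$ is within $\delta$ of $\relu{\cdot}$ on $[-R,R]$.
\end{assumption}

This is implied by Assumption~2 of \cite{SRV}, which is adapted from \cite{ES} and covers the ReLU, threshold and standard sigmoidal activations.

\subsection{Main result}

\begin{theorem}\label{thm:main}
For every sufficiently large $d$, there are an absolutely continuous distribution $\bar\Dcal_d$ supported in $B$ and a $36$-Lipschitz function $\bar f_d:\R^d\to[0,1]$ with the following properties.
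\begin{itemize}
\item Every $F\in\Rcal_m$ with $m\le2^{d/150}$ satisfies
\[
\E_{\bx\sim\bar\Dcal_d}\Big[\big(F(\bx)-\bar f_d(\bx)\big)^2\Big]\ge\frac14-2^{-d/150}.
\]
In particular, this holds for every depth 2 network of width at most $2^{d/150}$ whose activation satisfies Assumption~\ref{asm:lb}, whatever its weights.
\item A depth 3 ReLU network with width and weights at most $d$ equals $\bar f_d$ on the support of $\bar\Dcal_d$. If $\sigma$ satisfies Assumption~\ref{asm:ub} and $\varepsilon\in(0,1)$, then a depth 3 $\sigma$-network with width and weights $\poly(d,1/\varepsilon)$ is within $\varepsilon$ of $\bar f_d$ everywhere on this support.
\end{itemize}
\end{theorem}

The theorem follows from Thm.~\ref{thm:lb} and Thm.~\ref{thm:ub} below. We take $\bar f_d(\bx)=f_d(3\bx)$ and let $\bar\Dcal_d$ be the law of $\bx/3$ for $\bx\sim\Dcal_d$. This change of variables preserves $\Rcal_m$, and it triples the first-layer weights of the deep network.

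\section{Lower Bound}\label{sec:lb}

\begin{theorem}\label{thm:lb}
For every sufficiently large $d$ and every $F\in\Rcal_m$ with $m\le2^{d/150}$,
\[
\E_{\bx\sim\Dcal_d}\Big[\big(F(\bx)-f_d(\bx)\big)^2\Big]\ge\frac14-2^{-d/150}.
\]
\end{theorem}

The constant function $1/2$ has error exactly $1/4$, so the limiting error cannot be raised. We have not optimized the constant $150$, but the next proposition shows that the exponent must be linear in $d$.

\begin{proposition}\label{prop:opt}
Fix $L,\varepsilon>0$. Every $L$-Lipschitz function $f:\R^d\to[0,1]$ is within $\varepsilon$, uniformly on $B$, of some $F\in\Rcal_m$ with $m=2^{\Ocal(d)}$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:lb}.

\subsection{Techniques, and proof sketch of Thm.~\ref{thm:lb}}

\subsubsection{Step 1: From ridge functions to low rank}

We average $F\in\Rcal_m$ over $\by\in B$ against a kernel proportional to $(1-\norm{\bx-\by}^2/4)^k$. The result is a polynomial in $\bx$. By rotational symmetry, a ridge function with direction $\bw$ becomes a polynomial in only two quantities, $\inner{\bw,\bx}$ and $\norm{\bx}^2$. At the point $\bp_{\ba,\bb}$, each quantity is a function of $\ba$ plus a function of $\bb$. The values of the smoothed network therefore form a $2^n\times2^n$ matrix of rank at most $m(k+1)^2$. This bound is polynomial in $k$, so we can afford an exponentially large $k$, and hence an exponentially narrow kernel.

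\subsubsection{Step 2: Controlling the network outside the support}

A polynomial kernel has tails. They reach the gaps between the cubes, where the approximation error says nothing directly about $F$. The frame is there to deal with this. Each ridge function is constant along some direction in the plane of the first two coordinates, so a product of $m$ difference operators in this plane annihilates $F$. We can orient all $m$ steps so that they advance along a common direction. The value of $F$ at a point is then a signed sum of its values at points further along, and repeating this substitution carries all of the points into $\Gamma$. We obtain
\[
\norm{F}_{L_2(B)}\le2^{3m^3}\norm{F}_{L_2(\Gamma)}.
\]
The factor may be doubly exponential in $d$, but it does not depend on the weights. The tails of the kernel decay exponentially in $k$, so $k=\poly(m,d)$ suffices to overcome it.

\subsubsection{Step 3: Comparing with the Hadamard matrix}

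Once the tails are negligible, smoothing barely increases the error, because $f_d$ is constant on each cube. The labels $1-2f_d$ form a Hadamard matrix, whose singular values are all equal. A matrix of rank $r$ can account for at most an $r/2^n$ fraction of its squared Frobenius norm. By Step 1, this fraction is exponentially small.

\section{Upper Bound}\label{sec:ub}

\begin{theorem}\label{thm:ub}
For every sufficiently large $d$, a depth 3 ReLU network with width and weights at most $d/3$ equals $f_d$ on $\Acal\cup\Gamma$. If $\sigma$ satisfies Assumption~\ref{asm:ub} and $\varepsilon\in(0,1)$, then a depth 3 $\sigma$-network with width and weights $\poly(d,1/\varepsilon)$ is within $\varepsilon$ of $f_d$ on $\Acal\cup\Gamma$.
\end{theorem}

The ReLU network is that of \cite{SRV}, with four more neurons that switch it off on the frame. We describe it here and verify it in Appendix~\ref{app:ub}.

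\begin{example}\label{ex}
For $i\in[n]$, let $t_i\coloneqq(x_{2+i}+x_{2+4n+i})/\lambda$. Define
\begin{align*}
S(\bx)&\coloneqq\sum_{i=1}^n\Big(\relu{2t_i-\tfrac52}-\relu{2t_i-\tfrac72}\Big)-n\sum_{i=1}^2\Big(\relu{2x_i-1}+\relu{-2x_i-1}\Big),\\
\tau(t)&\coloneqq\relu{t}+2\sum_{j=1}^{n-1}(-1)^j\relu{t-j}.
\end{align*}
Then $\tau(S(\bx))=f_d(\bx)$ for all $\bx\in\Acal\cup\Gamma$.
\end{example}

\section{A Globally Lipschitz Depth 3 Network}\label{sec:global}

Let $H_1=(1)$ and $H_{2n}=\frac1{\sqrt2}\left(\begin{smallmatrix}H_n&H_n\\H_n&-H_n\end{smallmatrix}\right)$. The matrix $H_n$ is symmetric and orthogonal, with entries $\pm1/\sqrt n$. For $d$ a power of two, define
\[
h_d(\bx)\coloneqq\frac1{\sqrt d}\big\|H_d|\bx|\big\|_1.
\]
This function is $1$-Lipschitz on $\R^d$, and $0\le h_d(\bx)\le\norm{\bx}$. Since $|t|=\relu{t}+\relu{-t}$, it is computed everywhere by a depth 3 ReLU network of width $2d$ without biases. The three weight matrices of this network have spectral norms $\sqrt2$, $2$ and $\sqrt2$.

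\begin{theorem}\label{thm:global}
There is an absolute constant $\varepsilon_0>0$ with the following property. For every sufficiently large power of two $d$, there is a distribution $\Dcal'_d$ on $B$, with a positive density, such that every $F\in\Rcal_m$ with $m\le2^{\sqrt d}$ satisfies
\[
\E_{\bx\sim\Dcal'_d}\Big[\big(F(\bx)-h_d(\bx)\big)^2\Big]>\varepsilon_0.
\]
\end{theorem}

The proof, in Appendix~\ref{app:global}, again uses Step 1. The distribution now has full support, so no frame is needed. On suitable inputs indexed by two sign vectors, $h_d$ is an affine function of $\norm{H_n\bz}_1/n$, where $n=d/2$ and $\bz$ is the coordinatewise product of the two vectors. We construct two distributions of $\bz$ that this quantity distinguishes, although all of their Fourier coefficients agree up to $2^{1-\sqrt n}$. A matrix of low rank and moderate norm cannot distinguish them.

For networks of this kind, the exponent $\sqrt d$ is optimal up to a logarithmic factor.

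\begin{proposition}\label{prop:sim}
Fix $\Lambda\ge1$ and $\varepsilon\in(0,1)$. Let $\Ncal$ be a depth 3 ReLU network of width $w\ge2$ whose weight matrices have spectral norm at most $\Lambda$. Then some depth 2 ReLU network of width $2^{\Ocal(\sqrt w\log w)}$ is within $\varepsilon$ of $\Ncal$ uniformly on $B$. The implied constant depends only on $\Lambda$ and $\varepsilon$.
\end{proposition}

The proof, in Appendix~\ref{app:sim}, composes polynomials with sums of exponentials, in the manner of the positive results in \cite{SES,VJOB}. We do not know whether a globally $1$-Lipschitz depth 3 network of polynomial width can require width $2^{\Omega(d)}$ at depth 2, for constant accuracy on the unit ball. By the proposition, such a ReLU network would need superlinear width or unbounded spectral norms.

\appendix

\section{Proofs}\label{app}

\subsection{Proofs of Thm.~\ref{thm:lb} and Proposition~\ref{prop:opt}}\label{app:lb}

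For an integer $k\ge1$, let $K_k(\bz)\coloneqq c_k\relu{1-\norm{\bz}^2/4}^k$, where $c_k$ makes $K_k$ a probability density on $\R^d$. Throughout, $Z$ denotes a random vector with this density. For $F$ integrable on $B$ and $\bx\in B$, define
\[
T_kF(\bx)\coloneqq\int_BF(\by)K_k(\by-\bx)\,d\by=\E\big[(F1_B)(\bx+Z)\big].
\]
Every $F\in\Rcal_m$ is integrable on $B$, by Fubini's theorem. We prove three lemmas before turning to the theorem. The first says that the kernel is concentrated.

\begin{lemma}\label{lem:kernel}
We have $\E\norm{Z}\le\sqrt{2d/k}$. Moreover, if $\rho>0$ and $\eta\coloneqq2k^{d/2}e^{-k\rho^2/4}$, then $K_k(\bz)\le\eta/|B|$ whenever $\norm{\bz}>\rho$, and $\Pr[\norm{Z}>\rho]\le2^d\eta$.
\end{lemma}

\begin{proof}
Polar coordinates show that $\norm{Z}^2/4$ has the distribution $\mathrm{Beta}(d/2,k+1)$. Hence $\E\norm{Z}^2=4d/(d+2k+2)\le2d/k$, which gives the first claim.

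On the ball of radius $k^{-1/2}$ we have $K_k\ge c_k(1-\frac1{4k})^k\ge\frac34c_k$. Since $K_k$ integrates to one, $c_k\le2k^{d/2}/|B|$. The pointwise bound now follows from $1-t\le e^{-t}$. Integrating it over the ball of radius 2, which supports $K_k$, gives the last claim.
\end{proof}

The next lemma bounds the rank of a smoothed network.

\begin{lemma}\label{lem:rank}
Let $d\ge2$, let $F\in\Rcal_m$, and let $V$ be a subspace of $\R^d$. Let $(\bx_a)$ and $(\by_b)$ be finite families in $V$ and $V^\perp$ respectively, with $\bx_a+\by_b\in B$ for all $a,b$. Then the matrix $\big(T_kF(\bx_a+\by_b)\big)_{a,b}$ has rank at most $m(k+1)^2$.
\end{lemma}

\begin{proof}
Rank is subadditive, so we may assume that $F(\by)=g(\inner{\bw,\by})$ with $\norm{\bw}=1$. Any two points of $B$ are at distance at most 2. Thus $T_kF$ agrees on $B$ with
\[
P(\bx)\coloneqq c_k\int_Bg(\inner{\bw,\by})\Big(1-\frac{\norm{\bx-\by}^2}4\Big)^kd\by,
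\]
which is a polynomial on $\R^d$ of degree at most $2k$. A change of variables shows that $P(U\bx)=P(\bx)$ for every orthogonal $U$ with $U\bw=\bw$.

Fix a unit vector $\bw'\perp\bw$. By this invariance, the polynomial $(s,t)\mapsto P(s\bw+t\bw')$ is even in $t$, and it equals $P(\bx)$ when $s=\inner{\bw,\bx}$ and $t^2=\norm{\bx}^2-s^2$. Therefore $P$ is a linear combination of the functions
\[
\inner{\bw,\bx}^i\norm{\bx}^{2j},\qquad i,j\ge0,\quad i+2j\le2k.
\]
There are $\sum_{j=0}^k(2k-2j+1)=(k+1)^2$ such pairs $(i,j)$. Now substitute
\[
\inner{\bw,\bx_a+\by_b}=\inner{\bw,\bx_a}+\inner{\bw,\by_b},\qquad\norm{\bx_a+\by_b}^2=\norm{\bx_a}^2+\norm{\by_b}^2,
\]
and expand. Every column of the matrix lies in the span of the $(k+1)^2$ vectors $\big(\inner{\bw,\bx_a}^i\norm{\bx_a}^{2j}\big)_a$ with $i+2j\le2k$.
\end{proof}

The last lemma shows that a network which is moderate on the frame cannot be arbitrarily large inside it.

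\begin{lemma}\label{lem:frame}
Every $F\in\Rcal_m$ satisfies $\norm{F}_{L_2(B)}\le2^{3m^3}\norm{F}_{L_2(\Gamma)}$.
\end{lemma}

\begin{proof}
We may assume that $J\coloneqq\norm{F}_{L_2(\Gamma)}$ is finite. Let $\Pi$ be the plane spanned by the first two coordinate vectors. For each $j\in[m]$, choose $\bh_j\in\Pi$ with $\bh_j\perp\bw_j$ and $\norm{\bh_j}=1/m$.

The lines in $\Pi$ orthogonal to $\bh_1,\ldots,\bh_m$ cut $\Pi$ into at most $2m$ sectors, one of which has angle at least $\pi/m$. Let $\bu$ be the unit vector bisecting this sector. It makes an angle of at least $\pi/(2m)$ with each line, so $|\inner{\bu,\bh_j}|\ge\frac1m\sin\frac\pi{2m}\ge1/m^2$. After replacing some $\bh_j$ by $-\bh_j$, we have $\inner{\bu,\bh_j}\ge1/m^2$ for all $j$. For every nonempty $S\subseteq[m]$, the vector $\bh_S\coloneqq\sum_{j\in S}\bh_j$ then satisfies
\begin{equation}\label{eq:steps}
\bh_S\in\Pi,\qquad\norm{\bh_S}\le1,\qquad\inner{\bu,\bh_S}\ge1/m^2.
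\end{equation}
The operator that maps a function $\psi$ to $\psi-\psi(\cdot+\bh_j)$ annihilates the $j$-th ridge function. These operators commute, so their product annihilates $F$. That is, for every $\bx$,
\begin{equation}\label{eq:diff}
F(\bx)=-\sum_{\emptyset\ne S\subseteq[m]}(-1)^{|S|}F(\bx+\bh_S).
\end{equation}

Let $W\coloneqq\{(\bs,\bv)\in\R^2\times\R^{d-2}:\norm{\bs}_\infty<1,\ \norm{\bv}\le1\}$, which contains $B$ up to a null set. For $0\le i\le3m^2$, put
\[
W_i\coloneqq\Big\{\bx\in W:\inner{\bu,\bx}\ge\frac32-\frac i{m^2}\Big\},\qquad I_i\coloneqq\norm{F}_{L_2(W_i)}.
\]
Since $|\inner{\bu,\bx}|\le\sqrt2$ on $W$, we have $W_0=\emptyset$ and $W_{3m^2}=W$. By \eqref{eq:steps}, $W_{i+1}+\bh_S\subseteq W_i\cup\Gamma$ for every nonempty $S$. So \eqref{eq:diff} and the triangle inequality give $I_{i+1}\le(2^m-1)(I_i+J)$, and hence
\[
I_{i+1}+J\le2^m(I_i+J).
\]
Starting from $I_0=0$, we conclude that $I_{3m^2}\le2^{3m^3}J$.
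\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lb}]
Set
\[
M\coloneqq2^{d/150},\qquad k\coloneqq\lceil M^6\rceil,\qquad\rho\coloneqq\frac1{d^2M},
\]
and let $\eta$ be as in Lemma~\ref{lem:kernel}. Let $F\in\Rcal_m$ with $m\le M$. We may assume that its error is at most $1/4$. All asymptotic statements below are uniform in $F$.

\emph{The size of $F$ on the ball.} The target vanishes on $\Gamma$, and $\Gamma$ has probability $2^{-d}$, so $\E_{\Ucal(\Gamma)}[F^2]\le2^d$. The unit ball of $\R^{d-2}$ has volume $\frac d{2\pi}|B|$, so $|\Gamma|=12\cdot\frac d{2\pi}|B|\le2d|B|$. By Cauchy--Schwarz and Lemma~\ref{lem:frame},
\begin{equation}\label{eq:apriori}
\frac1{|B|}\int_B|F|\le\frac{\norm{F}_{L_2(B)}}{|B|^{1/2}}\le2^{3M^3}\sqrt{2d\cdot2^d}\le2^{3M^3+d}.
\end{equation}

\emph{Smoothing barely increases the error.} Shrink the cubes slightly by putting
\[
Q'\coloneqq\Big[-\frac\lambda8+\rho,\frac\lambda8-\rho\Big]^d,\qquad\Acal'\coloneqq\bigcup_{\ba,\bb}(\bp_{\ba,\bb}+Q').
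\]
Bernoulli's inequality gives
\begin{equation}\label{eq:volume}
\frac{|\Acal'|}{|\Acal|}=\Big(1-\frac{8\rho}\lambda\Big)^d\ge1-\frac{16}{\sqrt d\,M}.
\end{equation}
If $\bx\in\Acal'$ and $\norm{\bz}\le\rho$, then $\bx$ and $\bx+\bz$ lie in the same cube of $\Acal\subseteq B$, so $f_d(\bx+\bz)=f_d(\bx)$. For $\bx\in\Acal'$ we can therefore write
\[
T_kF(\bx)-f_d(\bx)=\int_{\norm{\bz}\le\rho}(F-f_d)(\bx+\bz)K_k(\bz)\,d\bz+\int_{\norm{\bz}>\rho}\big((F1_B)(\bx+\bz)-f_d(\bx)\big)K_k(\bz)\,d\bz.
\]
By Minkowski's integral inequality, the first integral has $L_2(\Acal')$ norm at most $\norm{F-f_d}_{L_2(\Acal)}$. By Lemma~\ref{lem:kernel} and \eqref{eq:apriori}, the second has absolute value at most
\[
\eta\big(2^{3M^3+d}+2^d\big)\le\exp\Big(-\frac{M^4}{4d^4}+3M^3+\Ocal(d^2)\Big).
\]
This is at most $2^{-d}$ for large $d$, because $M/d^4\to\infty$. Hence
\begin{equation}\label{eq:smooth}
\norm{T_kF-f_d}_{L_2(\Acal')}\le\norm{F-f_d}_{L_2(\Acal)}+2^{-d}|\Acal|^{1/2}.
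\end{equation}

\emph{The smoothed network has large error.} Fix $\bu\in Q'$. The first $4n+2$ coordinates of $\bp_{\ba,\bb}+\bu$ do not depend on $\bb$, and the remaining ones do not depend on $\ba$. By Lemma~\ref{lem:rank}, the matrix $X_{\ba,\bb}\coloneqq1-2T_kF(\bp_{\ba,\bb}+\bu)$ has rank
\[
r\le1+m(k+1)^2\le2M^{13}\le2^nM^{-2}
\]
for large $d$. The last step uses $M^{15}=2^{d/10}$ and $n\ge d/9$.

The matrix $Y_{\ba,\bb}\coloneqq1-2f_d(\bp_{\ba,\bb}+\bu)=(-1)^{\inner{\ba,\bb}}$ satisfies $Y^\top Y=2^nI$. If $P$ is the orthogonal projection onto the kernel of $X$, then
\[
\norm{Y-X}_F^2\ge\norm{(Y-X)P}_F^2=\norm{YP}_F^2=2^n(2^n-r).
\]
It follows that
\[
\sum_{\ba,\bb}\big((T_kF-f_d)(\bp_{\ba,\bb}+\bu)\big)^2\ge\frac14(1-M^{-2})\,4^n.
\]
Integrating over $\bu\in Q'$ gives $\norm{T_kF-f_d}_{L_2(\Acal')}^2\ge\frac14(1-M^{-2})|\Acal'|$. Combining this with \eqref{eq:volume} and \eqref{eq:smooth}, we get
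\[
\frac{\norm{F-f_d}_{L_2(\Acal)}}{|\Acal|^{1/2}}\ge\frac12\sqrt{\big(1-M^{-2}\big)\Big(1-\frac{16}{\sqrt d\,M}\Big)}-2^{-d}=\frac12-o(1/M).
\]
By \eqref{eq:def}, the error under $\Dcal_d$ is at least $(1-2^{-d})\big(\frac12-o(1/M)\big)^2=\frac14-o(1/M)$. This is at least $\frac14-\frac1M$ for large $d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $g(\bx)\coloneqq f(2\bx)$, and suppose that $\norm{\bx}\le1/2$. If $\bx+Z\notin B$, then $\norm{Z}>1/2$. So in all cases $|(g1_B)(\bx+Z)-g(\bx)|\le(2L+2)\norm{Z}$. By Lemma~\ref{lem:kernel}, $|T_kg(\bx)-g(\bx)|\le\varepsilon$ for some $k=\Ocal(d)$ independent of $\bx$. Thus $f$ is within $\varepsilon$ on $B$ of a polynomial of degree at most $2k$. The space of such polynomials has dimension $\binom{2k+d}{d}=2^{\Ocal(d)}$. It is spanned by powers of linear forms, so it has a basis of ridge functions.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:ub}}\label{app:ub}

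We first verify Example~\ref{ex}. The function $\tau$ is $1$-Lipschitz, vanishes on $(-\infty,0]$, and satisfies $\tau(j)=j\bmod2$ for $j=0,\ldots,n$.

Suppose that $\bx\in\bp_{\ba,\bb}+Q$. Then $|t_i-(a_i+b_i)|\le1/4$, so the $i$-th term of the first sum in $S(\bx)$ equals $a_ib_i$. The second sum vanishes, since $|x_1|,|x_2|\le\lambda/8$. Hence $S(\bx)=\inner{\ba,\bb}$ and $\tau(S(\bx))=f_d(\bx)$.

Suppose next that $\bx\in\Gamma$. Each term of the first sum lies in $[0,1]$, and the second sum is at least 1. Hence $S(\bx)\le0$ and $\tau(S(\bx))=0$. The hidden layers have $2n+4$ and $n$ neurons, and the weights are at most $\max\{4\sqrt d,n\}$. These numbers are at most $d/3$ for large $d$.

Now let $\sigma$ satisfy Assumption~\ref{asm:ub}. On $\Acal\cup\Gamma$, the input of every ReLU above lies in $[-R+1,R-1]$ for some $R=\Ocal(d)$. Replace each ReLU by a univariate $\sigma$-network that is within $\delta\coloneqq\varepsilon/(8n)$ of it on $[-R,R]$. The replacements in the first layer change $S$ by at most $6n\delta\le1$. So the inputs of the second layer stay in $[-R,R]$, and $\tau(S)$ changes by at most $6n\delta$. The replacements in the second layer add an error of at most $2n\delta$, for a total of at most $\varepsilon$. Merging consecutive affine maps yields a depth 3 $\sigma$-network with width and weights $\poly(d,1/\varepsilon)$.\qed

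\subsection{Proof of Thm.~\ref{thm:global}}\label{app:global}

In this subsection $n$ is a power of two and $H\coloneqq H_n$. For $\bz\in\{\pm1\}^n$ and $S\subseteq[n]$, write $\bz^S\coloneqq\prod_{i\in S}z_i$. We use the following form of the central limit theorem \cite[Chapter~3]{CGS}.

\begin{fact}\label{fact:clt}
There is an absolute constant $C$ with the following property. Let $X_1,\ldots,X_n$ be independent and centered, with total variance $V>0$, and let $G$ be a standard Gaussian. Then every $1$-Lipschitz $\psi:\R\to\R$ satisfies
\[
\Big|\E\psi\Big(\sum_iX_i\Big)-\E\psi\big(\sqrt V\,G\big)\Big|\le\frac CV\sum_i\E|X_i|^3.
\]
\end{fact}

The following lemma supplies the two distributions.

\begin{lemma}\label{lem:pair}
There is an absolute constant $\gamma\in(0,1]$ such that, for every sufficiently large power of two $n$, there are distributions $P_+$ and $P_-$ on $\{\pm1\}^n$ satisfying
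\begin{enumerate}
\item[(a)] $\big|\E_{P_-}[\bz^S]-\E_{P_+}[\bz^S]\big|\le2^{1-\sqrt n}$ for every $S\subseteq[n]$;
\item[(b)] $\E_{P_-}\norm{H\bz}_1-\E_{P_+}\norm{H\bz}_1\ge\gamma n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be the probability density on $\R$ proportional to $(\sin(t/8)/t)^8$. It has a finite sixth moment. Its characteristic function $\hat\varphi$ is a positive multiple of the eightfold convolution of $1_{[-1/8,1/8]}$, so it is nonnegative and vanishes outside $(-1,1)$. Put $\varphi_\pm(t)\coloneqq\varphi(t)(1\pm\cos3t)$. Then
\[
\hat\varphi_\pm(\xi)=\hat\varphi(\xi)\pm\tfrac12\big(\hat\varphi(\xi-3)+\hat\varphi(\xi+3)\big).
\]
Thus $\varphi_+$ and $\varphi_-$ are even probability densities with a common variance $v$ and finite sixth moments. The difference $\hat\varphi_+-\hat\varphi_-$ is continuous, nonnegative and not identically zero, and it vanishes on $[-2,2]$.

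Let $p\in(0,1)$ be a small constant with $pv\le1/2$, to be chosen later, and assume that $n\ge1/p$. We sample from $P_\pm$ as follows.
\begin{itemize}
\item Draw independent $t_1,\ldots,t_n$. Each is zero with probability $1-p$, and otherwise has density $\varphi_\pm$.
\item Set $\bth\coloneqq H\bt$ and $\mu_i\coloneqq\frac12\sin(2\theta_i)$.
\item Given $\bt$, draw independent signs $z_i$ with means $\mu_i$.
\end{itemize}

\emph{Proof of (a).} We have $\E[\bz^S]=2^{-|S|}\E\prod_{i\in S}\sin(2\theta_i)$. If $|S|>\sqrt n$, this has absolute value at most $2^{-\sqrt n}$ under both distributions. If $|S|\le\sqrt n$, the product of sines is a linear combination of functions $e^{\mathrm i\inner{\bxi,\bt}}$ with $\xi_j=2\sum_{i\in S}\pm H_{ij}$. Here $|\xi_j|\le2|S|/\sqrt n\le2$ for all $j$. Such a function has expectation $\prod_j(1-p+p\hat\varphi_\pm(\xi_j))$, which is the same for both signs.

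\emph{Proof of (b).} The following estimates hold for both signs, with implied constants independent of $p$ and $n$. The $t_j$ are independent and symmetric, and their second, fourth and sixth moments are $\Ocal(p)$. Since $\theta_i=n^{-1/2}\sum_j\pm t_j$, we get
\[
\E\theta_i^4=\Ocal(p^2+p/n)=\Ocal(p^2),\qquad\E\theta_i^6=\Ocal(p^3+p^2/n+p/n^2)=\Ocal(p^3).
\]
We have $|\mu_i-\theta_i|\le|\theta_i|^3$ and $H\bmu-\bt=H(\bmu-\bth)$. By Cauchy--Schwarz and the orthogonality of $H$,
\begin{equation}\label{eq:mean}
\frac1n\E\norm{H\bmu-\bt}_1\le\Big(\frac1n\E\norm{\bmu-\bth}^2\Big)^{1/2}=\Ocal(p^{3/2}).
\end{equation}
Let $V\coloneqq1-\norm{\bmu}^2/n\in[3/4,1]$ and $s\coloneqq\sqrt{1-pv}$, so that $\sqrt V+s\ge1$. Using $|\mu_i^2-\theta_i^2|\le2\theta_i^4$ and $\norm{\bth}=\norm{\bt}$, we obtain
\begin{equation}\label{eq:var}
\E\big|\sqrt V-s\big|\le\E|V-s^2|\le\frac2n\sum_i\E\theta_i^4+\E\Big|\frac1n\sum_jt_j^2-pv\Big|=\Ocal(p^2+n^{-1/2}).
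\end{equation}

Given $\bt$, the difference $(H\bz)_j-(H\bmu)_j$ is a sum of $n$ independent centered variables. Each is bounded by $2/\sqrt n$, and their total variance is $V$. Let $G$ be a standard Gaussian independent of $\bt$. Fact~\ref{fact:clt} gives
\[
\E\big[\,|(H\bz)_j|\bigm|\bt\,\big]=\E\big[\,|(H\bmu)_j+\sqrt V\,G|\bigm|\bt\,\big]+\Ocal(n^{-1/2}).
\]
Averaging over $j$ and $\bt$, and applying \eqref{eq:mean} and \eqref{eq:var}, we find
\begin{equation}\label{eq:l1}
\frac1n\E\norm{H\bz}_1=\E|t_1+sG|+\Ocal(p^{3/2}+n^{-1/2}).
\end{equation}
To compare the main terms, use the identity $|u|=\frac1\pi\int_\R(1-\cos\xi u)\,\xi^{-2}d\xi$. It shows that $\E|t_1+sG|$ under the minus sign exceeds its value under the plus sign by
\[
\frac p\pi\int_\R\frac{\hat\varphi_+(\xi)-\hat\varphi_-(\xi)}{\xi^2}e^{-s^2\xi^2/2}d\xi\ge\kappa p,\qquad\text{where}\quad\kappa\coloneqq\frac1\pi\int_\R\frac{\hat\varphi_+(\xi)-\hat\varphi_-(\xi)}{\xi^2}e^{-\xi^2/2}d\xi>0.
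\]
By \eqref{eq:l1}, the left side of (b) is at least $n\big(\kappa p-\Ocal(p^{3/2}+n^{-1/2})\big)$. Fixing $p$ small enough and then taking $n$ large proves (b) with $\gamma=\kappa p/2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:global}]
Let $n\coloneqq d/2$, $k\coloneqq d^2$ and $\delta\coloneqq\gamma/64$. We prove the theorem with $\varepsilon_0=\delta^2$. For $\ba,\bb\in\{\pm1\}^n$, define
\[
\bq_{\ba,\bb}\coloneqq\frac{(\ba,\ba)}{4\sqrt n}+\frac{(\bb,-\bb)}{4\sqrt n}.
\]
The two summands lie in fixed orthogonal subspaces, and $\norm{\bq_{\ba,\bb}}=1/2$. Let $\bz=\ba\odot\bb$ be the coordinatewise product, and let $\one$ be the all-ones vector. Then $|\bq_{\ba,\bb}|=(\one+\bz,\one-\bz)/(4\sqrt n)$, and the recursion for $H_{2n}$ gives
\begin{equation}\label{eq:Y}
Y_{\ba,\bb}\coloneqq h_d(\bq_{\ba,\bb})=\frac{\norm{H\one}_1+\norm{H\bz}_1}{4n}\in\Big[0,\frac12\Big].
\end{equation}

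Let $\pi_\pm$ be the law of $(\ba,\ba\odot\bz)$, where $\ba$ is uniform and $\bz\sim P_\pm$ is independent of it. Let $\pi_0$ be the uniform distribution on pairs, and let $\bar\pi\coloneqq(\pi_++\pi_-+\pi_0)/3$. We define $\Dcal'_d$ as the law of $\bq_{\ba,\bb}+Z$ conditioned on lying in $B$, where $(\ba,\bb)\sim\bar\pi$ is independent of $Z$. Its density is positive on $B$.

Suppose that $F\in\Rcal_m$ has squared error at most $\delta^2$ under $\Dcal'_d$, and let $X_{\ba,\bb}\coloneqq T_kF(\bq_{\ba,\bb})$. Writing $\bq=\bq_{\ba,\bb}$, we have
\[
X_{\ba,\bb}-Y_{\ba,\bb}=\E_Z\big[((F-h_d)1_B)(\bq+Z)\big]+\E_Z\big[(h_d1_B)(\bq+Z)-h_d(\bq)\big].
\]
By Jensen's inequality, the first term has $L_2(\bar\pi)$ norm at most $\delta$. The integrand of the second term has absolute value at most $\norm{Z}$. If $\bq+Z\in B$ this is the Lipschitz property, and otherwise $\norm{Z}>1/2\ge h_d(\bq)$. By Lemma~\ref{lem:kernel},
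\[
\norm{X-Y}_{L_2(\bar\pi)}\le\delta+\sqrt{2/d}\le2\delta
\]
for large $d$. So $X-Y$ has $L_2$ norm at most $2\sqrt3\,\delta\le4\delta$ under each of $\pi_+$, $\pi_-$ and $\pi_0$. Together with \eqref{eq:Y} and Lemma~\ref{lem:pair}(b), this gives
\begin{equation}\label{eq:gap}
\E_{\pi_-}[X]-\E_{\pi_+}[X]\ge\frac\gamma4-8\delta=\frac\gamma8,\qquad\norm{X}_F\le2^n\Big(\frac12+4\delta\Big)\le2^n.
\end{equation}

Consider the matrix $\Psi_{\ba,\bb}\coloneqq\pi_-(\ba,\bb)-\pi_+(\ba,\bb)=2^{-n}(P_--P_+)(\ba\odot\bb)$. The characters $\bb\mapsto\bb^S$ form an orthogonal basis of eigenvectors for it, with eigenvalues $2^{-n}(\E_{P_-}[\bz^S]-\E_{P_+}[\bz^S])$. By Lemma~\ref{lem:pair}(a), $\norm{\Psi}\le2^{-n}2^{1-\sqrt n}$. The trace norm is dual to the spectral norm, and the trace norm of $X$ is at most $\sqrt{\rank X}\,\norm{X}_F$. So \eqref{eq:gap} and Lemma~\ref{lem:rank} yield
\[
\frac\gamma8\le\sum_{\ba,\bb}\Psi_{\ba,\bb}X_{\ba,\bb}\le\norm{\Psi}\sqrt{\rank X}\,\norm{X}_F\le2^{1-\sqrt n}\sqrt m\,(k+1).
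\]
Therefore $m\ge(\gamma/16)^2\,2^{\sqrt{2d}}/(d^2+1)^2$, which exceeds $2^{\sqrt d}$ for large $d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sim}}\label{app:sim}

Implied constants may depend on $\Lambda$ and $\varepsilon$. We use Jackson's theorems \cite[Chapter~7]{DL}. They state that a $1$-Lipschitz function on a fixed interval is within $\Ocal(1/\ell)$ of an algebraic polynomial of degree at most $\ell$, and that a $1$-Lipschitz function with a fixed period is within $\Ocal(1/\ell)$ of a trigonometric polynomial of degree at most $\ell$.

Subtracting from each neuron its value at the origin, we can write
\[
\Ncal(\bx)=\Ncal(\mathbf0)+\sum_{j=1}^wa_j\psi_j(u_j(\bx)),\qquad u_j(\bx)=\sum_{i=1}^wA_{ji}\phi_i(\inner{\bv_i,\bx}),
\]
where all $\phi_i$ and $\psi_j$ are $1$-Lipschitz and vanish at zero. The spectral bounds give $\norm{\bv_i}\le\Lambda$ and $|u_j|\le\Lambda^2$ on $B$. They also show that $\sum_j|a_j|$ and each $\sum_i|A_{ji}|$ are at most $\Lambda\sqrt w$. Put $\delta\coloneqq\varepsilon/(3\Lambda\sqrt w)$.

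Extend $\phi_i$ from $[-\Lambda,\Lambda]$ by reflection to a $1$-Lipschitz function of period $4\Lambda$. Approximate it within $\delta/(\Lambda\sqrt w)$ by a real trigonometric polynomial of degree $\Ocal(w)$. This gives a real function $\tilde u_j$ with $|\tilde u_j-u_j|\le\delta$ on $B$. It is a sum of $\Ocal(w^2)$ terms $\alpha e^{\mathrm i\inner{\bxi,\bx}}$ with $|\alpha|=\Ocal(1)$ and $\norm{\bxi}=\Ocal(w)$.

Next, choose a polynomial $q_j$ of degree $\Ocal(\sqrt w)$ that is within $\delta$ of $\psi_j$ on $[-\Lambda^2-1,\Lambda^2+1]$. Since $|q_j|\le2$ on $[-1,1]$, its Chebyshev expansion shows that its coefficients are at most $2^{\Ocal(\sqrt w)}$ in absolute value. On $B$ we now have
\[
\Big|\Ncal-\Ncal(\mathbf0)-\sum_ja_jq_j(\tilde u_j)\Big|\le2\delta\Lambda\sqrt w=\frac{2\varepsilon}3.
\]
Multiply out $\sum_ja_jq_j(\tilde u_j)$ and take real parts. For some $N=2^{\Ocal(\sqrt w\log w)}$, this gives at most $N$ terms $\alpha\cos(\inner{\bxi,\bx}+\beta)$ with $|\alpha|\le N$ and $\norm{\bxi}\le N$. Each term is an $N^2$-Lipschitz ridge function. Piecewise linear interpolation approximates it on $B$ within $\varepsilon/(3N)$ using $\Ocal(N^3)$ ReLU neurons. The sum of these approximations and $\Ncal(\mathbf0)$ is a depth 2 ReLU network of width $\Ocal(N^4)$ that is within $\varepsilon$ of $\Ncal$ on $B$.\qed

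\end{document}
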